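\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\V}{\mathcal{V}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title{A dimension-free Ingham inequality and Prony's method for locally separated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Prony's method identifies $q$-separated parameters on the $d$-dimensional torus from trigonometric moments of order $n$ once $nq$ exceeds a multiple of $\log d$.
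We replace the dimension by a local quantity.
Suppose that two parameters which differ in a coordinate are always more than $q$ apart in a neighbouring coordinate, and that every coordinate is a neighbour of at most $K$ coordinates.
Then $nq\ge C\log(2K)$, with an absolute constant $C$, suffices for interpolation with Lebesgue constant one, for an Ingham inequality, for Prony's method, and for the exact recovery of complex measures by total variation minimization.
A more general form covers grids with coupled displacements of bounded influence.
For arbitrary separated parameters one has to take $K=d$, and we do not remove the logarithm in that case.
\end{abstract}

\section{Introduction}

Prony's method \cite{Pr} recovers a Dirac ensemble $\tau=\sum_{j=1}^M\hat f_j\delta_{t_j}$ on the torus $\T^d=(\R/\Z)^d$ from its trigonometric moments
\begin{equation*}
 f(k)=\int_{\T^d}\e^{2\pi\ii kt}\dd\tau(t)=\sum_{j=1}^M\hat f_j\,\e^{2\pi\ii kt_j},\qquad k\in\Z^d,\ |k|_\infty\le n.
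\end{equation*}
The parameters appear as common zeros of the kernel polynomials of a multilevel Toeplitz matrix \cite{KPRO}, provided that polynomials of slightly smaller degree interpolate at them.
If the parameters are $q$-separated in the maximum norm, interpolation follows from a multivariate Ingham inequality \cite{In36,KL,PT}.
In this way Kunis, M\"oller, and von der Ohe \cite{KMO} obtained the sufficient condition $n>d^{3/2}/q+d+1$.
Together with Peter they improved it to $(n-1)q>3+2\log d$ \cite{KMPO}, and condition numbers in this range are estimated in \cite{KNS}.
The guarantee for total variation minimization in \cite{CFG} also involves a constant that depends on $d$.

The Ingham inequalities just mentioned use one weight function for all separated sets.
The discussion in \cite[Rem.~2.6]{KMPO}, based on \cite{OU}, indicates that the constant then has to grow with $d$, see also \cite{CEGK}.
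Cartesian products, in contrast, only need the univariate condition, but the tensor product argument fails as soon as the coordinates are coupled.
For instance, the Kadec type theorem in \cite{Ba} for general displacements of a grid at critical density only allows displacements of relative size $O(1/d)$.

In the present paper we show that the dimension can be replaced by the amount of coupling between the coordinates.
The simplest case is the following.
Let $\mathcal N_1,\dots,\mathcal N_d\subset\{1,\dots,d\}$ be such that each index lies in at most $K$ of these sets, and assume that
\begin{equation}\label{eq:local}
 t_{i,s}\ne t_{j,s}\quad\Longrightarrow\quad\max_{r\in\mathcal N_s}|t_{i,r}-t_{j,r}|>q
\end{equation}
for all $i,j,s$.
Then $nq\ge C\log(2K)$ suffices for the Ingham inequality
\begin{equation*}
 \sum_{|k|_\infty\le n}|f(k)|^2\ge q^{-d}\sum_{j=1}^M|\hat f_j|^2,
\end{equation*}
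for Prony's method, and for total variation minimization with arbitrary complex coefficients.
The constant $C$ depends neither on $d$ nor on $M$.
Usual separation is \eqref{eq:local} with $\mathcal N_s=\{1,\dots,d\}$, so the known order $\log d$ is a special case.
The general result, Theorem~\ref{thm:main}, allows the coupling to be weighted and to vary over the torus.
It gives the optimal order $1/q$ for displaced grids of bounded influence.
For images of grids under maps of bounded distortion in $\ell^1$ and $\ell^\infty$, it gives the order $(\log\log d)/q$.
We do not settle whether an absolute constant suffices for all separated sets.

A union bound over the coordinates would cost $\log d$, and the interpolation matrix is in general far from the identity.
We therefore embed the interpolation problem into a square linear system and invert this system by a maximum principle.
The argument is in the spirit of Beurling's proof of his sampling theorem \cite{Be}.
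Its hypothesis resembles the conditions of Dobrushin \cite{Do} and of Koteck\'y and Preiss \cite{KP} in statistical mechanics.
After fixing notation, we prove the maximum principle, construct the Lagrange polynomials, and derive the reconstruction results.
We close with examples and a short summary.

\section{Preliminaries}

Elements $u\in\T=\R/\Z$ are represented in $[-\frac12,\frac12)$, so that $|u|$ is the wrap-around distance to zero, and $|x|_1$, $|x|_\infty$ are defined accordingly for $x\in\T^d$.
The degree of a polynomial always means its largest degree in a single variable.
The letter $C$ denotes absolute constants, which may change from line to line and which we do not optimize.

Let $\Omega=\{t_1,\dots,t_M\}\subset\T^d$ and $\hat f_1,\dots,\hat f_M\in\C\setminus\{0\}$.
The Vandermonde matrix and the Toeplitz matrix
\begin{equation*}
 F_n:=\big(\e^{2\pi\ii kt_j}\big)_{\substack{j=1,\dots,M\\ k\in\{0,\dots,n\}^d}},\qquad
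 T_n:=\big(f(\ell-k)\big)_{k,\ell\in\{0,\dots,n\}^d}
\end{equation*}
are related by $T_n=F_n^*DF_n$ with $D=\diag(\hat f_1,\dots,\hat f_M)$.
We read the vectors in $\ker T_n$ as polynomials and write $\V(\ker T_n)\subset\C^d$ for the set of their common zeros.

Throughout, $0<q\le\frac12$.
The set $\Omega$ is \emph{$q$-separated} if $|t_i-t_j|_\infty>q$ for $i\ne j$, that is, if the cubes
\begin{equation*}
 Q_j:=\{x\in\T^d:|x-t_j|_\infty\le q/2\}
\end{equation*}
are pairwise disjoint.
Distances at the scale $q$ are measured by
\begin{equation*}
 \rho(u):=\min\{1,|u|/q\},\qquad \rho_2(x,y):=\sum_{s=1}^d\rho(x_s-y_s)^2.
\end{equation*}
A point in one of the cubes determines the centre of that cube.
The next definition measures how strongly the centre depends on a single coordinate of the point.

\begin{definition}\label{def:influence}
Let $\Delta_1,\dots,\Delta_d$ be pseudometrics on $\T^d$ with values in $[0,1]$ such that
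\begin{equation}\label{eq:Delta}
 \rho(t_{i,s}-t_{j,s})\le\Delta_s(x,y)\qquad\text{for all $i,j,s$ and all $x\in Q_i$, $y\in Q_j$.}
\end{equation}
For $\nu\in\N$ let $\omega(\nu)$ be the least number $\ge1$ which bounds $\sum_s\Delta_s(x,y)$ whenever $x$ and $y$ differ in only one coordinate, and there by at most $\nu q$.
We then call $\Omega$ \emph{$q$-separated with influence}
\begin{equation*}
 \kappa:=\sum_{\nu=1}^\infty\frac{\omega(\nu)}{\nu^2}.
\end{equation*}
\end{definition}

Condition \eqref{eq:Delta} implies $q$-separation and passes to subsets of $\Omega$.
We always have $\pi^2/6\le\kappa\le2d$, and by the triangle inequality $\omega$ is nondecreasing and subadditive.
Part i) of the following lemma gives a criterion which involves only the differences of the parameters.

\begin{lemma}\label{lem:criteria}
\begin{enumerate}
\item[i)] Let $K\ge1$ and $c_{r,s}\ge0$ with $\sum_sc_{r,s}\le K$ for all $r$. If every difference $v=t_i-t_j$ satisfies
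\begin{equation*}
 \rho(v_s)\le\sum_{r:\,|v_r|>q}c_{r,s},\qquad s=1,\dots,d,
\end{equation*}
then $\Omega$ is $q$-separated with influence $\kappa\le2K$. In particular, this holds under \eqref{eq:local}.
\item[ii)] If $R\colon\T^d\to\T^d$ equals $t_j$ on $Q_j$ for all $j$, then $\Delta_s(x,y)=\rho(R_s(x)-R_s(y))$ satisfies \eqref{eq:Delta}.
\item[iii)] In Definition~\ref{def:influence} we have $\kappa\le\omega(1)(2+\log d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), take $\Delta_s(x,y)=\min\{1,\sum_{r:\,x_r\ne y_r}c_{r,s}\}$.
If $x\in Q_i$, $y\in Q_j$, and $|v_r|>q$, then $x_r\ne y_r$.
This gives \eqref{eq:Delta}, and clearly $\omega\le K$.
Under \eqref{eq:local}, let $c_{r,s}=1$ for $r\in\mathcal N_s$ and $c_{r,s}=0$ otherwise.
Part ii) is immediate, and iii) follows from $\omega(\nu)\le\min\{\nu\omega(1),d\}$.
\end{proof}

With $\omega(0):=0$, we associate to $\omega$ the weight
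\begin{equation*}
 h(u):=\frac{\omega(\lceil|u|/q\rceil)}{\kappa},\qquad h(x,y):=\sum_{s=1}^dh(x_s-y_s).
\end{equation*}
These formulas define metrics on $\T$ and on $\T^d$, and $h(u)\le1$ for $|u|\le q$.
Changing one coordinate at a time gives
\begin{equation}\label{eq:Deltah}
 \sum_{s=1}^d\Delta_s(x,y)\le\kappa\,h(x,y),\qquad x,y\in\T^d.
\end{equation}

Finally, let $(X,h)$ be any finite metric space.
We write $e_a$, $a\in X$, for the canonical basis of $\C^X$ and put
\begin{equation*}
 \|E\|_h:=\max_{a\in X}\sum_{b\in X}|E_{b,a}|\,\e^{h(a,b)},\qquad E\in\C^{X\times X}.
\end{equation*}
This norm is submultiplicative and $\|I\|_h=1$.
For $X=A^d$ with a finite set $A\subset\T$ and the metric above, we have $\|E_1\otimes\dots\otimes E_d\|_h=\prod_s\|E_s\|_h$.

\section{Main results}

We start with a statement from linear algebra, which is the source of all dimension-free estimates.
The second subsection uses it to construct Lagrange polynomials on the torus.
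The third draws the consequences for the reconstruction of measures.

\subsection{A maximum principle for perturbed bases}

Given one basis for each point of a metric space, we select from each basis the vector indexed by that point.
The selected vectors form a basis again if the bases vary slowly enough.
They need not be close to any fixed basis.

\begin{thm}\label{thm:basis}
Let $(X,h)$ be a finite metric space and let $S(a)\in\C^{X\times X}$, $a\in X$, be invertible matrices with
\begin{equation}\label{eq:contraction}
 \|S(b)^{-1}S(a)\|_h<\e^{h(a,b)}\qquad\text{for all }a\ne b.
\end{equation}
Then the matrix $U$ with the columns $Ue_a:=S(a)e_a$ is invertible, and
\begin{equation}\label{eq:inverse}
 \|U^{-1}Be_b\|_1\le\|S(b)^{-1}B\|_h\qquad\text{for all }B\in\C^{X\times X},\ b\in X.
\end{equation}
\end{thm}

\begin{proof}
For a linear functional $\lambda$ on $\C^X$ put
\begin{equation*}
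 m(\lambda):=\max_{a,b\in X}\e^{-h(a,b)}\,|\lambda(S(a)e_b)|.
\end{equation*}
Given $B$ and $b$, let $E=S(b)^{-1}B$.
Then $Be_b=\sum_{b'}E_{b',b}\,S(b)e_{b'}$ and hence
\begin{equation}\label{eq:expand}
 |\lambda(Be_b)|\le m(\lambda)\sum_{b'\in X}|E_{b',b}|\,\e^{h(b,b')}\le m(\lambda)\,\|S(b)^{-1}B\|_h.
\end{equation}
Apply this with $B=S(a)$.
If $m(\lambda)>0$, then by \eqref{eq:contraction} the maximum defining $m(\lambda)$ is not attained at any pair $a\ne b$.
In all cases we therefore have
\begin{equation*}
 m(\lambda)=\max_{a\in X}|\lambda(Ue_a)|.
\end{equation*}
So $\lambda\circ U=0$ implies $m(\lambda)=0$, and then $\lambda=0$ because $S(a)$ is invertible.
Thus the square matrix $U$ is invertible.
For $\|v\|_\infty\le1$, the functional $\lambda=v^\top U^{-1}$ has $m(\lambda)\le1$, and \eqref{eq:inverse} follows from \eqref{eq:expand} by taking the maximum over $v$.
\end{proof}

\begin{remark}\label{rem:l2}
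For $S(a)=\bigotimes_sS_s(a)$, condition \eqref{eq:contraction} holds if
\begin{equation*}
 \sum_s\|S_s(b)^{-1}S_s(a)-I\|_h<h(a,b).
\end{equation*}
The sum over the coordinates cannot be replaced by a Euclidean norm.
To see this, take $X=\{0,1\}^d$ with the Hamming metric.
Let every factor of $S(a)$ be the plane rotation by $\pi/(2d)$ if $a$ has an even number of ones, and the identity otherwise.
Then the functional $(1,\ii)^{\otimes d}$ takes the values $\pm\ii$ on all columns of the real matrix $U$.
Its real part annihilates these columns, so $U$ is singular.
\end{remark}

\subsection{Lagrange polynomials on the torus}

In this subsection $\Omega$ is $q$-separated with influence $\kappa$, and $\Delta_s$, $\omega$, $h$ are as in Section~2.
We first need a univariate peak function adapted to $h$.
It is obtained by Ingham's product construction \cite{In34}.

\begin{lemma}\label{lem:peak}
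There is an even trigonometric polynomial $G$ of degree at most $8/q$ with $G(0)=1$, $\int_\T G\le q$, and
\begin{equation*}
 0\le G(u)\le\e^{-g(u)},\qquad g(u):=\rho(u)^2\,(1+h(u)).
\end{equation*}
\end{lemma}

\begin{proof}
For $0<\delta\le\frac12$ let $N=\lceil1/\delta\rceil\ge2$ and
\begin{equation*}
 G_\delta(u):=\Big(\frac{\sin\pi Nu}{N\sin\pi u}\Big)^2=\prod_{l\ge1,\ N\nmid l}\Big(1-\frac{N^2u^2}{l^2}\Big)^2.
\end{equation*}
This Fej\'er kernel has degree $N-1<1/\delta$ and integral $1/N\le\delta$.
It is at most $(1-N^2u^2)^2$ for $|u|\le1/N$, and at most $(2Nu)^{-2}\le\frac14$ otherwise.
Hence $G_\delta(u)\le\exp(-\min\{1,|u|/\delta\}^2)$.
Now let
\begin{equation*}
 G:=\prod_{l\ge0,\ 2^lq\le1/2}\big(G_{2^lq}\big)^{m_l},\qquad m_l:=1+\lceil\omega(2^{l+1})/\kappa\rceil.
\end{equation*}
The factor $l=0$ gives the bound on the integral, and the pointwise bound for $|u|\le q$.
For $2^lq\le|u|\le2^{l+1}q$, the factor $l$ is at most $\e^{-m_l}\le\e^{-1-h(u)}$.
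Finally, $\sum_{2^l\le\nu<2^{l+1}}\nu^{-2}\ge2^{-l-1}$ and $\omega(2^{l+1})\le2\omega(2^l)$ imply $\sum_l2^{-l}\omega(2^{l+1})\le4\kappa$.
So the degree is at most $q^{-1}\sum_l2^{-l}m_l\le8/q$.
\end{proof}

For a finite set $A\subset\T$, a vector $v\in\C^A$, and $z\in\T$ let
\begin{equation*}
 \|v\|_{h,z}:=\sum_{\alpha\in A}|v(\alpha)|\,\e^{h(\alpha-z)}.
\end{equation*}
Then $\|E\|_h=\max_\alpha\|Ee_\alpha\|_{h,\alpha}$ and $\|Ev\|_{h,z}\le\|E\|_h\|v\|_{h,z}$.
Moreover, $\|v\|_{h,z}\le\e\,\|v\|_{h,z'}$ for $|z-z'|\le q$.
The next lemma provides a polynomial window which is close to a window of small support.

\begin{lemma}\label{lem:window}
Let $0<\varepsilon\le\frac12$.
There are a finite set $A\subset\T$ and vectors $\phi_z,\psi_z\in\R^A$, twice continuously differentiable in $z\in\T$, with the following properties.
\begin{enumerate}
\item[i)] The entries of $\psi_z$ are trigonometric polynomials in $z$ of degree at most $Cq^{-1}\log(1/\varepsilon)$.
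\item[ii)] The vector $\phi_z$ is a probability vector supported in $|\alpha-z|\le q/8$, and $\sum_\alpha(\alpha-z)\phi_z(\alpha)=0$.
\item[iii)] The difference $w_z:=\psi_z-\phi_z$ satisfies $q^l\|\partial_z^lw_z\|_{h,z}\le\varepsilon$ for $l=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $m\ge403$ let $J:=G^m/\int_\T G^m$.
Bernstein's inequality gives $|G^{(l)}|\le(16\pi/q)^l$.
Hence $\int_\T G^m\ge q/(32\pi m)$ and
\begin{equation*}
 q^l|J^{(l)}|\le Cm^3q^{-1}G^{m-2},\qquad l=0,1,2.
\end{equation*}
For $|u|\ge q/20$ we have $G\le\e^{-(1+h)/400}$ and thus $G^{m-3}\e^h\le\e^{-(m-3)/400}$.
Together with $\int_\T G\le q$, this yields
\begin{equation*}
 q^l\int_{|u|\ge q/20}|J^{(l)}|\,\e^h\le Cm^3\e^{-m/400},\qquad q^l\int_\T|J^{(l)}|\,\e^h\le Cm^3.
\end{equation*}
Fix an even smooth function $\Theta\colon\R\to[0,1]$ which equals one on $[-\frac1{20},\frac1{20}]$ and vanishes outside $[-\frac1{10},\frac1{10}]$.
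Put $\Theta_q(u)=\Theta(u/q)$ and $\beta=\int_\T(1-\Theta_q)J$.
Then $\beta\le Cm^3\e^{-m/400}$, which is at most $\frac12$ for large $m$.
The function $\varphi:=\Theta_qJ/(1-\beta)$ is an even probability density, and
\begin{equation*}
 J-\varphi=(1-\Theta_q)J-\frac{\beta}{1-\beta}\,\Theta_qJ.
\end{equation*}
By the Leibniz rule, $q^l\int_\T|(J-\varphi)^{(l)}|\,\e^h\le Cm^6\e^{-m/400}$ for $l=0,1,2$.
We choose $m\le C\log(1/\varepsilon)$ such that this is at most $\varepsilon/\e$.

Let $A$ be an equispaced grid of mesh size at most $q/40$.
With its piecewise linear hat functions $H_\alpha$, define
\begin{equation*}
 \phi_z(\alpha):=\int_\T H_\alpha(u)\varphi(u-z)\dd u,\qquad\psi_z(\alpha):=\int_\T H_\alpha(u)J(u-z)\dd u.
\end{equation*}
Then i) holds since $J$ has degree at most $8m/q$.
Part ii) holds since $\varphi$ is even and the hat functions locally reproduce linear functions.
Part iii) follows from $\sum_\alpha H_\alpha=1$ and from $h(\alpha-z)\le h(u-z)+1$ on the support of $H_\alpha$.
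\end{proof}

We now construct matrices which turn $\phi_z$ into $\psi_z$ near the parameters.
They are defined on the whole torus and vary slowly.

\begin{lemma}\label{lem:matrices}
Let $0<\eta\le\frac12$ and apply Lemma~\ref{lem:window} with $\varepsilon=\eta/1000$.
For each $s=1,\dots,d$ there is a map $S_s\colon\T^d\to\R^{A\times A}$ which is constant on each cube $Q_j$ and satisfies, for all $x,y\in\T^d$, $z\in\T$, and $j$,
\begin{enumerate}
\item[i)] $\|S_s(x)-I\|_h\le\eta$ and $\|S_s(x)-S_s(y)\|_h\le\eta\,\Delta_s(x,y)$,
\item[ii)] $\|S_s(t_j)\phi_z-\psi_z\|_{h,z}\le\eta\,\rho(z-t_{j,s})^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define two continuous piecewise linear functions on $\T$.
The function $\chi$ equals $1$ for $|u|\le q/4$ and $0$ for $|u|\ge q/2$.
The function $\sigma$ equals $u$ for $|u|\le q/2$ and $0$ for $|u|\ge q$.
Both are linear on the remaining intervals, so that
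\begin{equation*}
 |\chi(u)-\chi(u')|\le4\rho(u-u'),\qquad|\sigma(u)-\sigma(u')|\le q\,\rho(u-u').
\end{equation*}
Fix $s$ and $\alpha\in A$, and put $\theta_\alpha:=\chi(t_{j,s}-\alpha)$ and $u_\alpha:=\sigma(t_{j,s}-\alpha)$ on $Q_j$.
By \eqref{eq:Delta}, these functions on $\bigcup_jQ_j$ are Lipschitz with respect to $\Delta_s$, with constants $4$ and $q$.
We extend them by McShane's formula \cite{Mc}, for example $\theta_\alpha(x)=\inf\{\theta_\alpha(y)+4\Delta_s(x,y):y\in\bigcup_jQ_j\}$, and truncate their values.
This gives functions $\theta_\alpha\colon\T^d\to[0,1]$ and $u_\alpha\colon\T^d\to[-q/2,q/2]$ with the same Lipschitz constants.
Writing $w'_z=\partial_zw_z$, define
\begin{equation*}
 S_s(x)e_\alpha:=e_\alpha+\theta_\alpha(x)\,W_\alpha(u_\alpha(x)),\qquad W_\alpha(u):=w_{\alpha+u}-u\,w'_{\alpha+u}.
\end{equation*}
We have $W_\alpha'(u)=-u\,w''_{\alpha+u}$.
For $|u|\le q/2$, Lemma~\ref{lem:window} therefore gives
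\begin{equation*}
 \|W_\alpha(u)\|_{h,\alpha}\le\tfrac32\,\e\,\varepsilon,\qquad\|W'_\alpha(u)\|_{h,\alpha}\le\tfrac12\,\e\,\varepsilon/q.
\end{equation*}
Thus $\|S_s(x)-I\|_h\le\frac32\e\,\varepsilon$ and $\|S_s(x)-S_s(y)\|_h\le\frac{13}2\e\,\varepsilon\,\Delta_s(x,y)$, which proves i).

For ii), write $t=t_{j,s}$ and note that
\begin{equation*}
 S_s(t_j)e_\alpha=e_\alpha+\chi(t-\alpha)\big(w_t+(\alpha-t)w'_t\big).
\end{equation*}
If $|z-t|\le q/8$, then $\chi(t-\alpha)=1$ on the support of $\phi_z$.
Lemma~\ref{lem:window}~ii) then yields
\begin{equation*}
 S_s(t_j)\phi_z-\psi_z=w_t+(z-t)w'_t-w_z.
\end{equation*}
By Taylor's formula, the norm of this vector is at most $\frac12\e\,\varepsilon\rho(z-t)^2$.
If $|z-t|>q/8$, then $\rho(z-t)^2>\frac1{64}$ and
\begin{equation*}
 \|S_s(t_j)\phi_z-\psi_z\|_{h,z}\le\|S_s(t_j)-I\|_h\|\phi_z\|_{h,z}+\|w_z\|_{h,z}\le\big(\tfrac32\e^2+1\big)\varepsilon\le\eta\,\rho(z-t)^2.\qedhere
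\end{equation*}
\end{proof}

Combining this with Theorem~\ref{thm:basis} gives our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property.
Let $\Omega=\{t_1,\dots,t_M\}\subset\T^d$ be $q$-separated with influence $\kappa$, and let $nq\ge C_0\log\kappa$.
Then there are real trigonometric polynomials $p_1,\dots,p_M$ of degree at most $n$ such that
\begin{equation*}
 p_j(t_i)=\delta_{i,j},\qquad\sum_{j=1}^M|p_j(x)|\le\exp\Big(-\min_j\rho_2(x,t_j)\Big),\qquad\int_{\T^d}|p_j|\le q^d
\end{equation*}
for all $i,j$ and all $x\in\T^d$.
In particular, under condition \eqref{eq:local} this holds for $nq\ge C_0\log(2K)$.
\end{thm}

\begin{proof}
Let $\gamma=\frac1{16}$ and apply Lemma~\ref{lem:matrices} with $\eta=\gamma/(2\kappa)$.
For $x\in\T^d$ put
\begin{equation*}
 S(x):=\bigotimes_sS_s(x),\qquad\phi_x:=\bigotimes_s\phi_{x_s},\qquad\psi_x:=\bigotimes_s\psi_{x_s}.
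\end{equation*}

\emph{Step 1: interpolation.}
The Neumann series gives $\|S_s(y)^{-1}\|_h\le2$ and thus $\|S_s(y)^{-1}S_s(x)\|_h\le1+2\eta\Delta_s(x,y)$.
Taking the product over $s$ and using \eqref{eq:Deltah}, we obtain
\begin{equation}\label{eq:slow}
 \|S(y)^{-1}S(x)\|_h\le\e^{\gamma h(x,y)},\qquad x,y\in\T^d.
\end{equation}
So Theorem~\ref{thm:basis} applies on $X=A^d$ and yields an invertible matrix $U$.
Define
\begin{equation*}
 L_j(x):=\sum_{a\in A^d\cap Q_j}(U^{-1}\psi_x)(a).
\end{equation*}
These are real trigonometric polynomials of degree at most $Cq^{-1}\log\kappa$, where we use $\kappa\ge\pi^2/6$.
For $a\in A^d\cap Q_i$ we have $Ue_a=S(t_i)e_a$, and $\phi_{t_i}$ is a probability vector supported in $Q_i$.
With Lemma~\ref{lem:matrices}~ii), it follows that $U\phi_{t_i}=S(t_i)\phi_{t_i}=\psi_{t_i}$.
Therefore $L_j(t_i)=\delta_{i,j}$.

\emph{Step 2: growth away from the parameters.}
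Fix $x\in\T^d$ and $i$, and let $h^*(u):=h(u)$ for $|u|>q/2$ and $h^*(u):=0$ otherwise.
Given $a\in A^d$, replace each coordinate with $|a_s-t_{i,s}|>q/2$ by $t_{i,s}$.
The resulting point $a'$ lies in $Q_i$, so that $S(a')=S(t_i)$.
Now \eqref{eq:inverse} and \eqref{eq:slow} give
\begin{equation}\label{eq:column}
 \|U^{-1}S(t_i)e_a\|_1\le\e^{\gamma h(a,a')}=\prod_s\e^{\gamma h^*(a_s-t_{i,s})}.
\end{equation}
Put $v_s:=x_s-t_{i,s}$.
By Lemma~\ref{lem:matrices}~ii), we can write
\begin{equation}\label{eq:split}
 \psi_x=S(t_i)\bigotimes_s(\phi_{x_s}+\xi_s),\qquad\|\xi_s\|_{h,x_s}\le2\eta\,\rho(v_s)^2.
\end{equation}
Expanding the tensor product in the canonical basis and using \eqref{eq:column}, we get
\begin{equation*}
 \|U^{-1}\psi_x\|_1\le\prod_sZ_s,\qquad Z_s:=\sum_{\alpha\in A}\big(\phi_{x_s}(\alpha)+|\xi_s(\alpha)|\big)\,\e^{\gamma h^*(\alpha-t_{i,s})}.
\end{equation*}
Note that $h^*(\alpha-t_{i,s})\le h(\alpha-x_s)+h(v_s)$.
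If $|v_s|\le3q/8$, then $h^*(\alpha-t_{i,s})=0$ on the support of $\phi_{x_s}$, and hence
\begin{equation}\label{eq:near}
 Z_s\le1+\e^\gamma\|\xi_s\|_{h,x_s}\le1+3\eta\,\rho(v_s)^2\le\e^{g(v_s)}.
\end{equation}
If $|v_s|>3q/8$, then $\rho(v_s)^2>\frac18=2\gamma$, and $2\eta\le\gamma$ gives
\begin{equation*}
 Z_s\le\e^{\gamma h(v_s)}(\e^\gamma+2\eta)\le\e^{2\gamma(1+h(v_s))}\le\e^{g(v_s)}.
\end{equation*}
Since $i$ was arbitrary and the cubes are disjoint, we conclude that
\begin{equation*}
 \sum_{j=1}^M|L_j(x)|\le\|U^{-1}\psi_x\|_1\le\e^{\Gamma(x)},\qquad\Gamma(x):=\min_i\sum_sg(x_s-t_{i,s}).
\end{equation*}

\emph{Step 3: damping.}
Let $G_j(x):=\prod_sG(x_s-t_{j,s})$ and $p_j:=L_jG_j^2$.
This preserves the values at the parameters and raises the degree by at most $16/q$, so the degree is at most $C_0q^{-1}\log\kappa$ for a suitable $C_0$.
By Lemma~\ref{lem:peak} we have $G_j\le\e^{-\Gamma}$ for every $j$.
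Hence $\sum_j|p_j|\le\e^{-\Gamma}$ and $|p_j|\le G_j$.
The assertions follow from $\Gamma(x)\ge\min_j\rho_2(x,t_j)$ and $\int_{\T^d}G_j\le q^d$.
\end{proof}

\subsection{Ingham's inequality, Prony's method, and dual certificates}

The three reconstruction results now follow by standard arguments.
The step from interpolation to identifiability in part ii) is \cite[Thm.~2.8]{KMPO}, and we include a short proof.

\begin{corollary}\label{cor:reconstruction}
Let $\Omega$ be $q$-separated with influence $\kappa$, let $nq\ge C_0\log\kappa$, and let $\tau=\sum_j\hat f_j\delta_{t_j}$ have nonzero complex coefficients.
\begin{enumerate}
\item[i)] The moments satisfy $\sum_{|k|_\infty\le n}|f(k)|^2\ge q^{-d}\sum_j|\hat f_j|^2$.
\item[ii)] The matrix $F_{2n}$ has full rank $M$, and $\V(\ker T_{2n+1})=\{\e^{2\pi\ii t_j}:j=1,\dots,M\}$.
\item[iii)] Among all complex Borel measures on $\T^d$ with the moments $f(k)$, $|k|_\infty\le n$, the measure $\tau$ is the only one of minimal total variation.
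\end{enumerate}
\end{corollary}

\begin{proof}
For i), let $p=\sum_j\overline{\hat f_j}\,p_j$.
The Cauchy--Schwarz inequality and $\sum_j|p_j|\le1$ give $|p|^2\le\sum_j|\hat f_j|^2|p_j|$, and thus $\|p\|_{L^2}^2\le q^d\sum_j|\hat f_j|^2$.
The claim follows from
\begin{equation*}
 \sum_j|\hat f_j|^2=\int_{\T^d}p\dd\tau\le\|p\|_{L^2}\Big(\sum_{|k|_\infty\le n}|f(k)|^2\Big)^{1/2}.
\end{equation*}

For ii), put $z_j=\e^{2\pi\ii t_j}\in\C^d$.
Shifting the frequencies of $p_j$ and normalizing yields algebraic polynomials $P_j$ of degree at most $2n$ with $P_j(z_i)=\delta_{i,j}$.
So $F_{2n}$ and $F_{2n+1}$ have rank $M$, and $\ker T_{2n+1}=\ker F_{2n+1}$.
All polynomials in this kernel vanish at the $z_j$.
Conversely, let $\zeta$ be a common zero.
Then there are $c_j\in\C$ with $P(\zeta)=\sum_jc_jP(z_j)$ for all $P$ of degree at most $2n+1$.
The choice $P=1$ shows that some $c_j$ is nonzero.
The choices $P=(X_s-\zeta_s)P_j$, $s=1,\dots,d$, then give $\zeta=z_j$.

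For iii), use the dual certificate $p=\sum_j(\overline{\hat f_j}/|\hat f_j|)\,p_j$.
If $\mu$ has the same moments as $\tau$, then
\begin{equation*}
 \|\tau\|_{\mathrm{TV}}=\int_{\T^d}p\dd\mu\le\int_{\T^d}\exp\Big(-\min_j\rho_2(x,t_j)\Big)\dd|\mu|(x)\le\|\mu\|_{\mathrm{TV}}.
\end{equation*}
Equality forces $\mu$ to be supported on $\Omega$, and testing with the $p_j$ then gives $\mu=\tau$.
\end{proof}

The success of Prony's method persists under perturbations which are bounded in the Euclidean norm.
No regularity is needed for them, and they may destroy the bound on the influence.

\begin{corollary}\label{cor:perturbation}
Under the assumptions of Corollary~\ref{cor:reconstruction}, let $t_j'\in\T^d$ satisfy $|t_j'-t_j|_\infty\le3q/8$ and $\rho_2(t_j',t_j)\le\kappa$.
Then Corollary~\ref{cor:reconstruction}~ii) also holds for the parameters $t_1',\dots,t_M'$.
\end{corollary}

\begin{proof}
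Take $x=t_i'$ in \eqref{eq:split}.
The vector $\phi_x$ is supported in $Q_i$, so that $U^{-1}S(t_i)\phi_x=\phi_x$.
Subtracting this term and using \eqref{eq:column} and \eqref{eq:near}, we obtain
\begin{equation*}
 \sum_j|L_j(t_i')-\delta_{i,j}|\le\|U^{-1}\psi_x-\phi_x\|_1\le\prod_sZ_s-1\le\e^{3\eta\kappa}-1<\tfrac1{10}.
\end{equation*}
So the matrix $(L_j(t_i'))_{i,j}$ is invertible.
Hence there are Lagrange polynomials of degree at most $n$ for the $t_j'$, which is all that the proof of ii) uses.
\end{proof}

We finally apply the results to deformed grids.
Here the coupling between the coordinates may change from point to point.

\begin{corollary}\label{cor:grids}
Let $N\ge2$.
The conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:reconstruction} hold for every subset of $\{t_m:m\in(\Z/N\Z)^d\}$ in each of the following cases.
\begin{enumerate}
\item[i)] The parameters are $t_m=(m+\delta(m))/N$ with $\delta(m)\in[-\frac14,\frac14]^d$, where $\|\delta(m)-\delta(m')\|_1\le K$ whenever $m$ and $m'$ differ in one entry. Moreover, $q=1/(3N)$ and
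\begin{equation*}
 n\ge CN\log(2+K).
\end{equation*}
\item[ii)] The parameters are $t_m=\Phi(m/N)$ for a bijection $\Phi$ of $\T^d$, where $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz for $|\cdot|_1$ and $\Phi^{-1}$ is $\Lambda$-Lipschitz for $|\cdot|_\infty$, with $K,\Lambda\ge1$. Moreover, $q=1/(2\Lambda N)$ and
\begin{equation*}
 n\ge C\Lambda N\big(\log(2K)+\log\log(3d)\big).
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
We use Lemma~\ref{lem:criteria}~ii).
In case i), let $R(x)=t_{m(x)}$, where $m(x)$ is obtained by rounding each entry of $Nx$.
Since $\frac14+\frac16<\frac12$, we have $R=t_m$ on the cube around $t_m$.
Changing one coordinate of $x$ changes at most one entry of $m(x)$.
Hence $\omega\le1+3K$ and $\kappa\le2+6K$.

In case ii), let $\vartheta\colon\T\to\T$ equal $l/N$ for $|u-l/N|\le1/(4N)$, $l\in\Z$, and be linear in between.
Apply $\vartheta$ in each coordinate and put $R=\Phi\circ\vartheta\circ\Phi^{-1}$.
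Since $\Lambda q/2=1/(4N)$, we have $R=t_m$ on the cube around $t_m$.
The map $R$ is $2K^2$-Lipschitz for $|\cdot|_1$.
Hence $\omega(1)\le2K^2$, and Lemma~\ref{lem:criteria}~iii) gives $\kappa\le2K^2(2+\log d)$.
\end{proof}

\begin{example}
Let $b_s$ and $b_{s,r}$ be arbitrary functions with values in $[-\frac14,\frac14]$, and read coordinate indices cyclically.
The nearest neighbour and mean field displacements
\begin{equation*}
 \delta_s(m)=b_s(m_{s-1},m_s,m_{s+1})\qquad\text{and}\qquad\delta_s(m)=\frac1d\sum_{r=1}^db_{s,r}(m_s,m_r)
\end{equation*}
satisfy Corollary~\ref{cor:grids}~i) with $K=\frac32$ and $K=1$, respectively.
In the second case, the $N^d$ parameters generically differ pairwise in every coordinate, so the smallest Cartesian product containing them has $N^d$ points in each factor.
Nevertheless, moments of order $CN$ suffice in every dimension, both for Prony's method and for total variation minimization.
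This degree is optimal for interpolation up to the constant, since full rank of $F_n$ requires $(n+1)^d\ge N^d$.
\end{example}

\section{Summary}

In the separation condition for Ingham's inequality, Prony's method, and total variation minimization, the dimension can be replaced by the influence of a single coordinate.
This gives dimension-free guarantees for locally separated parameters and for displaced grids of bounded influence.
Whether an absolute constant suffices for all separated parameters remains open.
Remark~\ref{rem:l2} shows that the maximum principle used here does not extend to influences which are bounded only in the Euclidean sense.

\end{document}
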